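# Bayesian Learning Curve Averaged over a Smoothly Distributed Unknown Information Source

Claude

*Autonomous unpublished manuscript*

## Abstract

If an unknown information source $q$ is drawn from a de Finetti measure $Q$, a model and a prior are evaluated by their free energy and generalization loss averaged over $Q$. The known expansions for a fixed source cannot simply be integrated, because they fail at some sources and are not uniform near them.

We determine the averages without assuming realizability, regularity, or relatively finite variance. The data are continuous and lie in a compact convex set, the model is compact and smooth in the data, and the prior gives polynomial mass to small balls. The measure $Q$ is carried by densities with integrable reciprocal and has an integrable score, as suitable logistic Gaussian processes do.

Under these conditions we obtain the average free energy up to $o(1)$ and the average generalization loss up to $o(1/n)$, and we prove that WAIC is unbiased to the same order. The singular fluctuation is replaced by an explicit constant that depends on neither the prior nor the temperature. This constant contains a contribution invisible to fixed-source asymptotics. Maximum likelihood pays it, whereas in Bayesian prediction it cancels.

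For analytic models, the coefficient of $1/n$ in the average Bayesian generalization loss converges in logarithmic mean to the $Q$-average of the real log canonical threshold. It converges in the ordinary sense if the model has a finite-dimensional sufficient statistic whose mean has a bounded density under $Q$.

## 1 Introduction

Watanabe [1] proposed to evaluate a statistical model $p(x|\theta)$ and a prior $\pi(\theta)$ within the larger scheme

$$q\sim Q,\qquad X_1,X_2,\ldots\sim q\ \text{ independently},$$

where both $q$ and $Q$ are unknown. He introduced two functionals $\mathcal F(p,\pi)$ and $\mathcal G(p,\pi)$, the free energy and the generalization loss averaged over the whole scheme. He observed that they are smallest when the candidate pair coincides with the unknown one. Their behavior for a wrong candidate, which is the case that motivates the scheme, is not determined there.

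The available theory concerns a fixed source. For an analytic model at inverse temperature $\beta$, it gives [2, 3]

$$\mathbb E[G_n|q]=L_0(q)+\frac1n\Big(\frac{\lambda(q)-\nu(q)}{\beta}+\nu(q)\Big)+o(1/n),\tag{1}$$

where $L_0$ is the minimum log loss, $\lambda$ is the real log canonical threshold (RLCT), and $\nu$ is the singular fluctuation. Eq.(1) requires a unique optimal density and the condition of relatively finite variance. Without them, other powers of $n$ appear [4]. If there are two optimal densities, the leading correction has order $n^{-1/2}$ [5].

Sources with two optimal densities typically form hypersurfaces, which we call *walls*. A wall may have $Q$-probability zero, but it cannot be ignored. Heuristically, the sources within distance $n^{-1/2}$ of it have probability of order $n^{-1/2}$, and each changes the loss by order $n^{-1/2}$. Their total effect is as large as the main term of eq.(1).

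In this paper we show the following three results, under the conditions of section 2.

First, we derive the averaged free energy, generalization loss, training loss, and WAIC. The singular fluctuation is replaced by a constant $\bar\nu$, given by a closed formula in the score of $Q$. The model need not be analytic.

Second, $\bar\nu$ is not in general the average of the fixed-source constants. We give an example in which the error of maximum likelihood is exponentially small at every source, while its average is $\bar\nu/n$ with $\bar\nu$ as large as we wish. In Bayesian prediction, $\beta=1$, the constant $\bar\nu$ cancels, together with the effect of the walls.

Third, for analytic models the remaining coefficient is $\bar\lambda=\int\lambda(q)\,dQ$. Thus

$$\mathcal G(p,\pi)=\int L_0(q)\,dQ+\frac{\bar\lambda+\varepsilon_n}{n},$$

where $|\varepsilon_n|\to0$ in logarithmic mean. Under an integrability condition, $\varepsilon_n\to0$. We verify that condition for models with a finite-dimensional sufficient statistic whose mean has a bounded density.

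The closest earlier results are the following. Clarke and Barron [6] expanded the averaged free energy when $Q$ is carried by a regular model. Haussler and Opper [7] bounded it in general models by Laplace integrals such as eq.(3) below. For Gaussian least squares, it is known that the jumps of a discontinuous estimator add a term to its degrees of freedom [8, 9, 10]. The wall part of $\bar\nu$ is the counterpart of that term.

Our proof adapts two classical ideas, Stein's integration by parts [11] and the ratio limit theorem for random walks [12, 13]. Together they allow us to avoid any description of the walls or of the posterior near them.

In section 2, we state the framework. In section 3, we prove the expansions of the averaged losses. In section 4, we identify the coefficient with the averaged RLCT. Sections 5 and 6 contain the discussion and the conclusion.

## 2 Mathematical Framework for a Random Information Source

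### 2.1 Losses

Let $\mathcal X\subset\mathbb R^N$ be compact and convex with nonempty interior. A *source* is a probability density $q$ on $\mathcal X$ such that

$$U(q)=\int_{\mathcal X}\frac{dx}{q(x)}<\infty .$$

Let $Q$ be a probability measure on the sources, with the Borel structure of $L^1$. Given $q\sim Q$, the variables $X,X_1,X_2,\ldots$ are independent with density $q$. The symbol $\mathbb E$ averages over both $q$ and the sample, and $\mathbb E[\,\cdot\,|q]$ over the sample only. The empirical distribution of $X^n=(X_1,\ldots,X_n)$ is denoted by $q_n$.

Write $\ell_\theta(x)=\log p(x|\theta)$ for $\theta\in\Theta$. The normalization of $p$ is never used, so it may be a density on all of $\mathbb R^N$ or a conditional density. For a finite signed measure $\mu$ on $\mathcal X$, put $\mu(\phi)=\int\phi\,d\mu$ and

$$\Lambda(\mu)=\log\int e^{\mu(\ell_\theta)}d\pi(\theta),\qquad \|\mu\|=\sup_\theta|\mu(\ell_\theta)| .$$

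The mean and the variance over $\theta$ under $e^{\mu(\ell_\theta)-\Lambda(\mu)}d\pi$ are denoted by $\langle\cdot\rangle_\mu$ and $\mathbb V_\mu[\cdot]$.

The posterior at inverse temperature $\beta>0$ corresponds to $\mu=n\beta q_n$. Its predictive density is $p(x|X^n)=\langle p(x|\theta)\rangle_{n\beta q_n}$. The free energy, generalization loss, training loss, functional variance, and WAIC are

$$\begin{gathered}
F_n=-\Lambda(nq_n),\qquad G_n=-\int q(x)\log p(x|X^n)dx,\qquad T_n=-\frac1n\sum_{i=1}^n\log p(X_i|X^n),\\
V_n=\sum_{i=1}^n\mathbb V_{n\beta q_n}[\ell_\theta(X_i)],\qquad W_n=T_n+\frac{\beta}{n}V_n .
\end{gathered}\tag{2}$$

The functionals of [1] are $\mathcal F(p,\pi)=\mathbb E[F_n]$ and, for $\beta=1$, $\mathcal G(p,\pi)=\mathbb E[G_n]$.

For any probability measure $r$ on $\mathcal X$, define

$$L(\theta;r)=-r(\ell_\theta),\qquad L_0(r)=\min_\theta L(\theta;r),\qquad K(\theta;r)=L(\theta;r)-L_0(r),$$

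$$\Phi(\tau;r)=-\log\int e^{-\tau K(\theta;r)}d\pi(\theta).\tag{3}$$

We abbreviate $L(\theta)=L(\theta;q)$ and $L_n(\theta)=L(\theta;q_n)$. A measurable minimizer of $L_n$ is denoted by $\hat\theta$. Finally, put

$$\bar L_0=\int L_0(q)dQ,\qquad \bar\Phi(\tau)=\int\Phi(\tau;q)dQ,\qquad
\lambda_n=n\beta\,\mathbb E\big[\langle L_n\rangle_{n\beta q_n}-L_n(\hat\theta)\big].\tag{4}$$

The function $\bar\Phi$ does not involve the sample. The number $\lambda_n$ is the expectation of a statistic, and its limit is studied in section 4.

### 2.2 Conditions

For a bounded function $\phi$, let $q^\phi=e^\phi q/q(e^\phi)$ be the tilted source.

**(A1)** $\Theta$ is a compact metric space and $\ell_\theta(x)$ is continuous in $(x,\theta)$. It is twice continuously differentiable in $x$, with first and second derivatives bounded uniformly in $\theta$.

**(A2)** There are $c>0$ and an integer $\kappa\ge0$ such that $\pi\{\theta':\|\ell_{\theta'}-\ell_\theta\|_\infty\le\epsilon\}\ge c\epsilon^\kappa$ for all $\theta$ and $0<\epsilon\le1$.

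**(A3)** There is a separable Banach space $\mathcal E$, continuously embedded in $C(\mathcal X)$, such that $\theta\mapsto\ell_\theta$ is a continuous map into $\mathcal E$. There is also a weak-$*$ measurable map $q\mapsto B_q\in\mathcal E^*$, with $\int\|B_q\|_{\mathcal E^*}dQ<\infty$, such that

$$\frac{d}{da}\Big|_{a=0}\int F(q^{a\phi})\,dQ=\int F(q)\,B_q(\phi)\,dQ\tag{5}$$

for every $\phi\in\mathcal E$ and every bounded measurable $F$.

Condition (A2) holds, for instance, if $\Theta$ is a convex body in $\mathbb R^d$, $\ell_\theta(x)$ is uniformly Lipschitz in $\theta$, and the prior density is bounded below. Condition (A3) is differentiability of $Q$ in the sense of Fomin [14] along tilts. We call $B_q$ the *score* of $Q$. The next example shows that a single $Q$ satisfies (A3) for all sufficiently smooth models.

**Example 1.** Let $\mathcal X=[-1,1]^N$. Let $\phi_j$, $j\in\{0,1,2,\ldots\}^N$, be the products of Chebyshev polynomials, and put $\sigma_j=\sigma(1+|j|)^{-N-1}$ with any $\sigma>0$. For any source $q_*$ and independent standard normal variables $Z_j$, let $Q$ be the law of the logistic Gaussian process [15]

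$$q\propto q_*\exp\Big(\sum_{j\ne0}\sigma_jZ_j\phi_j\Big).$$

The exponent is almost surely bounded, so $q$ is a source. Let $\mathcal E$ consist of the sums $\phi=\sum c_j\phi_j$ with $c_j/\sigma_j^2\to0$, normed by $\sup|c_j|/\sigma_j^2$. The Cameron–Martin formula gives eq.(5) with

$$B_q(\phi)=\sum_{j\neq0}c_jZ_j/\sigma_j,\qquad \|B_q\|_{\mathcal E^*}\le\sum_{j\ne0}\sigma_j|Z_j| .$$

Chebyshev coefficients satisfy $|c_j|\le C(1+|j|)^{-s}\|\phi\|_{C^s}$. Hence (A3) holds whenever the $x$-derivatives of $\ell_\theta(x)$ up to order $2N+3$ are jointly continuous. This covers normal mixtures, matrix factorizations, and regression by neural networks with smooth activations, on compact parameter sets.

## 3 Free Energy, Generalization Loss, and Information Criterion

### 3.1 Averaged Expansions

**Theorem 1.** *Assume (A1)–(A3). For $Q$-almost every $q$, all minimizers of $L(\theta;q)$ have the same log density $\ell^q$ on $\mathcal X$. Define*

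$$\bar\nu=\frac12\int B_q(\ell^q)\,dQ .\tag{6}$$

*Then, for every fixed $\beta>0$,*

$$\mathbb E[F_n]=n\bar L_0+\bar\Phi(n)-\bar\nu+o(1),\tag{7}$$

$$\mathbb E[G_n]=\bar L_0+\frac1n\Big(\frac{\lambda_n-\bar\nu}{\beta}+\bar\nu\Big)+o(1/n),\tag{8}$$

$$\mathbb E[T_n]=\bar L_0+\frac1n\Big(\frac{\lambda_n-\bar\nu}{\beta}-\bar\nu\Big)+o(1/n),\tag{9}$$

$$\mathbb E[V_n]=2\bar\nu/\beta+o(1),\qquad \mathbb E[W_n]=\mathbb E[G_n]+o(1/n).\tag{10}$$

*The maximum likelihood estimator satisfies*

$$\mathbb E[L(\hat\theta)]=\bar L_0+\frac{\bar\nu}{n}+o(1/n),\qquad \mathbb E[L_n(\hat\theta)]=\bar L_0-\frac{\bar\nu}{n}+o(1/n).\tag{11}$$

In particular, $\mathcal G(p,\pi)=\bar L_0+\lambda_n/n+o(1/n)$. The value $\beta=1$ is the only one at which the coefficient of $\bar\nu$ in eq.(8) vanishes.

**Remark.** For a fixed singular source, $\nu(q)$ depends on $\beta$ in general [3]. By eq.(6), $\bar\nu$ depends on neither $\beta$ nor $\pi$.

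### 3.2 Effect of a Wall

**Example 2.** Let $\mathcal X=[-1,1]$, $p(x|\theta)\propto e^{\theta x}$, and $\Theta=[-2,-1]\cup[1,2]$ with the uniform prior. Let $q\propto e^{sx}$, where $s$ has a $C^1$ density $\rho$ with compact support in $(-1,1)$. Then (A3) holds on the space of affine functions, with $B_q(c_0+c_1x)=-c_1\rho'(s)/\rho(s)$.

The optimal parameter is $\operatorname{sign}s$ for $s\ne0$, and both $\pm1$ are optimal at the wall $s=0$. For every fixed $s\in(-1,1)$, the estimator $\hat\theta$ is optimal except with exponentially small probability. Hence

$$n\big(\mathbb E[L(\hat\theta)|q]-L_0(q)\big)\to0\quad\text{for every }s .$$

Nevertheless,

$$\bar\nu=-\frac12\int\rho'(s)\operatorname{sign}(s)\,ds=\rho(0).$$

Since $K$ vanishes to first order at the optimal endpoint, $\lambda(q)=1$. Theorem 1 and Theorem 2 below give

$$\mathbb E[L(\hat\theta)]=\bar L_0+\frac{\rho(0)}n+o(1/n),\qquad \mathcal G(p,\pi)=\bar L_0+\frac1n+o(1/n).$$

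Thus Bayesian prediction is better on average whenever $\rho(0)>1$, and the ratio of the two errors can be arbitrarily large.

### 3.3 Integration by Parts

In the proofs, $C$ denotes constants that do not depend on $n$, $\tau$, or $q$. We use two elementary bounds.

By (A2), $\int e^{-\tau K}d\pi\ge e^{-1}c\tau^{-\kappa}$ for $\tau\ge1$. Under $\langle\cdot\rangle_{\tau r}$, the event $\tau K>t$ has probability at most $e^{\Phi(\tau;r)-t}$. Hence, for every probability measure $r$ and $\tau\ge2$,

$$0\le\Phi(\tau;r)\le\kappa\log\tau+C,\qquad \langle K(\cdot\,;r)^2\rangle_{\tau r}\le C(\log\tau)^2/\tau^2 .\tag{12}$$

The density of $\langle\cdot\rangle_{\mu'}$ with respect to $\langle\cdot\rangle_\mu$ is at most $e^{2\|\mu-\mu'\|}$. Since a variance is the minimum of the mean squared deviation from a constant,

$$\mathbb V_{\mu'}[f]\le e^{2\|\mu-\mu'\|}\,\mathbb V_\mu[f].\tag{13}$$

The first lemma is a generic uniqueness statement of a kind familiar in optimization [16].

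**Lemma 1.** *For $Q$-almost every $q$, the optimal log density is unique.*

*Proof.* Fix $\phi\in\mathcal E$. The second derivative of $a\mapsto L(\theta;q^{a\phi})$ is bounded uniformly in $\theta$ and $a$. Hence $a\mapsto L_0(q^{a\phi})$ is the sum of a concave function and a quadratic, and it is differentiable outside a countable set.

Let $\mathcal N_\phi$ be the measurable set of $q$ for which this function is not differentiable at $a=0$. Since $(q^{a\phi})^{b\phi}=q^{(a+b)\phi}$, Fubini's theorem gives $Q\{q:q^{a\phi}\in\mathcal N_\phi\}=0$ for almost every $a$. By eq.(5), this probability is continuous at $a=0$. Therefore $Q(\mathcal N_\phi)=0$.

Suppose that $q\notin\mathcal N_\phi$ for all $\phi$ in a countable dense subset of $\mathcal E$. If $\theta$ is optimal, then $L(\theta;q^{a\phi})-L_0(q^{a\phi})$ is nonnegative and vanishes at $a=0$. Its derivative there is zero, so $\mathrm{Cov}_q(\phi,\ell_\theta)$ is the same for all optimal $\theta$. By density, this holds for every $\phi\in\mathcal E$.

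Take $\phi=\ell_\theta-\ell_{\theta'}$ for two optimal parameters. This function has variance zero and mean zero under $q$. It is continuous and $q>0$ almost everywhere, so it vanishes on $\mathcal X$. ∎

Let $\chi$ be a smooth nondecreasing function, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put $\chi_R(q)=\chi(R^{-1}\log U(q))$. Let $\mathcal C$ be the closed convex hull of $\{\ell_\theta\}$ in $\mathcal E$, which is compact.

**Lemma 2.** *There are numbers $\delta_R$, tending to zero as $R\to\infty$, such that every measurable $\Psi=\Psi(X^n)$ with values in $\mathcal C$ satisfies*

$$n\,\mathbb E[(q_n-q)(\Psi)]=\mathbb E[B_q(\Psi)],\qquad \big|n\,\mathbb E[\chi_R(q)\,(q_n-q)(\Psi)]\big|\le\delta_R .\tag{14}$$

*If $\Psi=\langle\ell_\theta\rangle_{\tau q_n}$ or $\Psi=\ell_{\hat\theta}$, then $\mathbb E[B_q(\Psi)]\to2\bar\nu$ as $n,\tau\to\infty$.*

*Proof.* Write $\partial_\phi$ for the derivative along $q^{a\phi}$ at $a=0$. A bounded real statistic $\psi$ satisfies

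$$\partial_\phi\mathbb E[\psi|q]=n\,\mathbb E[\psi\cdot(q_n-q)(\phi)\,|q].$$

Also

$$\partial_\phi\log U(q)=q(\phi)-U(q)^{-1}\int\phi(x)\,q(x)^{-1}dx,$$

which is linear in $\phi$ and at most $2\|\phi\|_\infty$ in absolute value.

Apply eq.(5) to $F(q)=\omega(q)\mathbb E[\psi|q]$, where $\omega=1$ or $\omega=\chi_R$. The derivatives are bounded, so we may differentiate under the integral. For $\Psi=\psi\phi$ this gives

$$n\,\mathbb E[\omega\,(q_n-q)(\Psi)]=\mathbb E[\omega B_q(\Psi)-\partial_\Psi\omega].$$

By linearity and uniform approximation by finitely valued statistics, the identity holds for every $\Psi$ with values in $\mathcal C$. This proves eq.(14) with $\delta_R=C\int\chi_R\|B_q\|_{\mathcal E^*}dQ+C/R$.

For the last claim, fix $q$ as in Lemma 1. The functions $\ell_\theta$ are uniformly Lipschitz, so $\|q_n-q\|\to0$ in probability. We have $K(\theta;q)\le K(\theta;q_n)+2\|q_n-q\|$. By eq.(12), both $\langle K(\cdot\,;q)\rangle_{\tau q_n}$ and $K(\hat\theta;q)$ therefore tend to zero in probability.

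By compactness and uniqueness, $\|\ell_\theta-\ell^q\|_{\mathcal E}\to0$ uniformly as $K(\theta;q)\to0$. Thus $\Psi\to\ell^q$ in $\mathcal E$ in probability, and dominated convergence applies. ∎

### 3.4 A Ratio Limit Theorem

We interpolate between samples of sizes $n$ and $n+1$ by

$$r_u=q_n+\frac{u}{n+1}(\delta_X-q_n),\qquad w(u|q)=\tau\,\mathbb E\big[\mathbb V_{\tau r_u}[\ell_\theta(X)]\,\big|\,q\big].$$

In this subsection, all limits are taken as

$$\tau\to\infty,\qquad \tau\le n(\log n)^2 .\tag{15}$$

Near a wall, one observation can move a fixed fraction of the posterior mass. The variance in $w$ may then depend strongly on $u$ for a given sample. The next lemma shows that its expectation does not.

**Lemma 3.** *Fix $u_0$ and $U_0$. Uniformly for $0\le u\le u_0$ and $U(q)\le U_0$,*

$$w(u|q)=(1+o(1))\,w(0|q)+o(1).$$

*Proof.* Condition on $q$ and on $X=x$, and write $E$ for the resulting expectation. All estimates below are uniform in $q$, $x$, and $u$, and the constants may depend on $u_0$ and $U_0$. Put

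$$\epsilon=(\log n)^{-3},\qquad k=\lceil\epsilon^{-(N+2)}\rceil,\qquad v=\frac{un}{n+1},\qquad \zeta=v(\delta_x-q),$$

and $H(\mu)=\mathbb V_{(\tau/n)\mu}[\ell_\theta(x)]$. The function $H$ is bounded. By eqs.(13) and (15),

$$\|\mu-\mu'\|\le C\epsilon\quad\Longrightarrow\quad H(\mu')=(1+o(1))H(\mu).\tag{16}$$

For nonnegative quantities, write $a\approx b$ if $a=(1+o(1))b+O(\exp(-n^{1/3}))$.

*Step 1. The shift $\zeta$ can be imitated by moving $k$ points.* We have

$$\zeta(\ell_\theta)=v\int\!\!\int_0^1D_\theta(z,t)\,dt\,q(z)dz,\qquad D_\theta(z,t)=\nabla\ell_\theta(z+t(x-z))\cdot(x-z).$$

By (A1), the functions $D_\theta$ are uniformly bounded and uniformly Lipschitz.

Divide $\mathcal X\times[0,1]$ into $O(\epsilon^{-N-1})$ pieces of diameter at most $\epsilon$. Round their masses under $q(z)dz\,dt$ to multiples of $1/k$, keeping the total equal to one. This gives points $(z_l,t_l)$, $l=1,\ldots,k$, over which the average of every $D_\theta$ is within $C\epsilon$ of its integral. After moving each $t_l$ by at most $v/k$, we may assume $t_l+v/k\le1$.

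By convexity, the points

$$y'_l=z_l+t_l(x-z_l),\qquad y_l=z_l+(t_l+v/k)(x-z_l)$$

lie in $\mathcal X$. They satisfy $\ell_\theta(y_l)-\ell_\theta(y_l')=(v/k)D_\theta(z_l,t_l)+O(k^{-2})$. Hence

$$\Big\|\sum_l\delta_{y_l}-\sum_l\delta_{y'_l}-\zeta\Big\|\le C\epsilon .\tag{17}$$

*Step 2. Prescribing the approximate positions of $k$ observations has little effect.* Partition $\mathcal X$ into the Voronoi cells of a maximal $\epsilon/(2k)$-separated set. Each cell $A$ has diameter at most $\epsilon/k$. Since $\mathcal X$ is a convex body, its volume satisfies $|A|\ge C^{-1}(\epsilon/k)^N$. The Cauchy–Schwarz inequality gives

$$q(A)\ge|A|^2/U(q)\ge(\log n)^{-C}.$$

In particular, there are at most $(\log n)^C$ cells.

Let $N_A$ be the number of observations in $A$. Let $\Omega$ be the event that $|N_A-nq(A)|\le n^{3/4}$ for all cells. For a list of cells $A_1,\ldots,A_k$, with repetitions allowed, let $\mathcal A$ be the event $\{X_1\in A_1,\ldots,X_k\in A_k\}$. By Hoeffding's inequality, both $P(\Omega^c)$ and $P(\Omega^c|\mathcal A)$ are $O(\exp(-n^{1/3}))$.

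Let $S$ be a uniformly bounded, nonnegative, symmetric function of $X^n$. Averaging the indicator of $\mathcal A$ over permutations gives

$$E[S1_\Omega|\mathcal A]=E[S1_\Omega\,\varrho],\qquad \varrho=\prod_{l=1}^k\frac{N_{A_l}-\#\{i<l:A_i=A_l\}}{(n-l+1)\,q(A_l)} .$$

On $\Omega$ we have $|\log\varrho|\le n^{-1/4}(\log n)^C$. Therefore

$$E[S|\mathcal A]\approx E[S].\tag{18}$$

*Step 3. Conclusion.* Let $\mathcal A$ and $\mathcal A'$ be the events given by the cells of $(y_l)$ and of $(y_l')$, respectively. Put $\mu_0=\sum_{k<i\le n}\delta_{X_i}$.

On $\Omega$ we have $\|q_n-q\|\le C\epsilon$, and hence $\|nr_u-nq_n-\zeta\|\le C\epsilon$. Moving $k$ points inside their cells changes a measure by at most $C\epsilon$ in $\|\cdot\|$. By eqs.(16)–(18),

$$\begin{aligned}
E[H(nr_u)]&\approx E[H(nq_n+\zeta)]\approx E[H(nq_n+\zeta)|\mathcal A']\\
&\approx E\Big[H\Big(\mu_0+\sum_l\delta_{y_l'}+\zeta\Big)\Big]\approx E\Big[H\Big(\mu_0+\sum_l\delta_{y_l}\Big)\Big]\\
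&\approx E[H(nq_n)|\mathcal A]\approx E[H(nq_n)].
\end{aligned}$$

Multiplying by $\tau$ and integrating over $x$ proves the lemma. ∎

Define

$$w(u)=\int w(u|q)\,dQ,\qquad a_n(\tau)=\mathbb E[\Lambda(\tau q_n)]/\tau,\qquad a_\infty(\tau)=\mathbb E[\Lambda(\tau q)]/\tau .$$

**Lemma 4.** *In the limit (15),*

$$n\,\big(a_n(\tau)-a_\infty(\tau)\big)\to\bar\nu .\tag{19}$$

*If moreover $\tau=O(n)$, then $w(u)\to2\bar\nu$ uniformly for $0\le u\le u_0$, for every fixed $u_0$.*

*Proof.* Put $\gamma(u)=\Lambda(\tau r_u)/\tau$ and $\Delta(\theta)=(\delta_X-q_n)(\ell_\theta)$. Then

$$\gamma'(u)=\frac{\langle\Delta\rangle_{\tau r_u}}{n+1},\qquad\gamma''(u)=\frac{\tau\,\mathbb V_{\tau r_u}[\Delta]}{(n+1)^2}.$$

Let $\tilde w(u|q)=(n+1)^2\,\mathbb E[\gamma''(u)|q]$. We have

$$\Big(1-\frac u{n+1}\Big)\Delta(\theta)=\ell_\theta(X)+L(\theta;r_u).$$

By eq.(12), $\tau\mathbb V_{\tau r_u}[L(\cdot\,;r_u)]\le C(\log\tau)^2/\tau$. Minkowski's inequality therefore gives

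$$\tilde w(u|q)=(1+o(1))\,w(u|q)+o(1)\tag{20}$$

uniformly over all sources and $0\le u\le1$.

The measure $r_1$ is the empirical distribution of $n+1$ exchangeable points, and $\delta_X-q_n=\frac{n+1}{n}(\delta_X-r_1)$. Hence $\mathbb E[\gamma'(1)|q]=0$. Put $\Psi=\langle\ell_\theta\rangle_{\tau q_n}$, which is independent of $X$ given $q$. Then

$$\int_0^1\tilde w(u|q)\,du=-(n+1)^2\,\mathbb E[\gamma'(0)|q]=(n+1)\,\mathbb E[(q_n-q)(\Psi)|q].$$

Split $w=w_{\rm in}+w_{\rm out}$ by inserting the weights $1-\chi_R$ and $\chi_R$ into the integral over $Q$. Lemma 2 and eq.(20) show that

$$\int_0^1w(u)du\to2\bar\nu,\qquad\limsup\int_0^1w_{\rm out}(u)du\le\delta_R .$$

The weight $1-\chi_R$ vanishes unless $U(q)\le e^{2R}$. By Lemma 3, $w_{\rm in}(u)=(1+o(1))w_{\rm in}(0)+o(1)$. Integrating over $[0,1]$ shows that $w_{\rm in}(0)$ is bounded. It follows that $|w_{\rm in}(u)-2\bar\nu|\le\delta_R+o(1)$ uniformly for bounded $u$. Letting $R\to\infty$, we obtain

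$$\int_0^1|w(u)-2\bar\nu|\,du\to0 .\tag{21}$$

If $\tau=O(n)$, eq.(13) gives $w_{\rm out}(u)\le C\int_0^1w_{\rm out}$ for $u\le u_0$, with $C$ independent of $R$. This proves the second claim.

For the first claim, use $\gamma(0)-\gamma(1)=-\gamma'(1)+\int_0^1u\gamma''(u)du$. By eqs.(20) and (21),

$$(n+1)^2\big(a_n(\tau)-a_{n+1}(\tau)\big)\to\int_0^12\bar\nu\,u\,du=\bar\nu .$$

If $\tau\le n(\log n)^2$, then $\tau\le j(\log j)^2$ for every $j\ge n$. The last limit therefore holds uniformly when $n$ is replaced by any $j\ge n$. Since $a_j(\tau)\to a_\infty(\tau)$ as $j\to\infty$, summation over $j\ge n$ gives eq.(19). ∎

### 3.5 Proof of Theorem 1

Uniqueness was proved in Lemma 1. By definition,

$$\Lambda(\tau r)=-\tau L_0(r)-\Phi(\tau;r).\tag{22}$$

Eq.(19) with $\tau=n$ is therefore eq.(7).

Next take $\tau=n(\log n)^2$. By eq.(12), $\Phi(\tau;r)/\tau=o(1/n)$ uniformly in $r$. Then eq.(19) gives $\mathbb E[L_0(q_n)]=\bar L_0-\bar\nu/n+o(1/n)$, which is the second half of eq.(11). The first half follows from Lemma 2 with $\Psi=\ell_{\hat\theta}$.

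By eq.(11), the definition of $\lambda_n$, and Lemma 2,

$$\begin{aligned}
\mathbb E[\langle L_n\rangle_{n\beta q_n}]&=\bar L_0+\frac1n\Big(\frac{\lambda_n}\beta-\bar\nu\Big)+o(1/n),\\
\mathbb E[\langle L\rangle_{n\beta q_n}]&=\bar L_0+\frac1n\Big(\frac{\lambda_n}\beta+\bar\nu\Big)+o(1/n).
\end{aligned}\tag{23}$$

Taylor's formula for $t\mapsto\Lambda(n\beta q_n+t\delta_x)$ gives

$$\log p(x|X^n)=\langle\ell_\theta(x)\rangle_{n\beta q_n}+\int_0^1(1-t)\,\mathbb V_{n\beta q_n+t\delta_x}[\ell_\theta(x)]\,dt .\tag{24}$$

For $x=X$, the measure in the variance is $\tau r_u$ with $\tau=n\beta+t$ and $u=(n+1)t/\tau$. For $x=X_n$, it has the same form with $n-1$ observations, the additional point $X_n$, and $u=n(\beta+t)/\tau$. In both cases $u$ is bounded. By Lemma 4, the expected variance is $2\bar\nu/(n\beta)+o(1/n)$, uniformly in $t\in[0,1]$.

Eqs.(23) and (24) now give eqs.(8) and (9). The case $x=X_n$, $t=0$ gives $\mathbb E[V_n]\to2\bar\nu/\beta$, and eq.(10) follows. ∎

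## 4 Averaged Real Log Canonical Threshold

### 4.1 Learning Curve of an Analytic Model

In this section we add the usual analytic condition.

**(A4)** $\Theta\subset\mathbb R^d$ is defined by finitely many analytic inequalities. The prior has density $\pi_1\pi_2$, where $\pi_1\ge0$ is analytic and $\pi_2>0$ is smooth. For every source, $L(\theta;q)$ is analytic in a neighborhood of $\Theta$.

The last requirement holds if $\ell_\theta(x)$ is jointly analytic near $\mathcal X\times\Theta$. Under (A4), resolution of singularities gives, for every source,

$$e^{-\Phi(\tau;q)}\sim c(q)\,\tau^{-\lambda(q)}(\log\tau)^{m(q)-1}\qquad(\tau\to\infty),\tag{25}$$

where $c(q)>0$, $\lambda(q)$ is the RLCT, and $m(q)$ is its multiplicity; see [2] and [17, Theorem 2.10]. If $K$ vanishes on a set of positive prior mass, eq.(25) holds with $\lambda=0$ and $m=1$.

Eq.(25) concerns a deterministic integral and needs no variance condition. By eq.(12), $\lambda(q)\le\kappa$. Put

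$$\bar\lambda=\int\lambda(q)\,dQ,\qquad M(q)=\sup_{\tau>0}\{\Phi(2\tau;q)-\Phi(\tau;q)\}.$$

By eq.(25), $M(q)$ is finite for every source.

**Theorem 2.** *Assume (A1)–(A4), and fix $\beta>0$.*

*(a) We have $\liminf_n\lambda_n=\bar\lambda$ and*

$$\frac1{\log n}\sum_{j=1}^n\frac{|\lambda_j-\bar\lambda|}{j}\to0 .$$

*(b) If $\int M(q)\,dQ<\infty$, then $\lambda_n\to\bar\lambda$. In particular,*

$$\mathcal G(p,\pi)=\bar L_0+\frac{\bar\lambda}{n}+o(1/n).\tag{26}$$

*(c) The condition in (b) holds if*

$$\ell_\theta(x)=h_0(x)+b(\theta)+\eta(\theta)\cdot h(x),$$

*where $b$ and $\eta$ are analytic near $\Theta$, $h:\mathcal X\to\mathbb R^D$ is continuous, and the vector $q(h)$ has a bounded density under $Q$.*

By Theorem 1, part (a) also holds with $n(\mathcal G(p,\pi)-\bar L_0)$ in place of $\lambda_n$.

**Example 3.** Matrix factorization, reduced rank regression, factor analysis, and polynomial networks with Gaussian noise have the form in (c). In these models $h$ is polynomial, and we may take $1,h_1,\ldots,h_D$ linearly independent.

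The measure $Q$ of Example 1 then satisfies the density condition. Indeed, up to a constant, its Gaussian exponent can be written as $s\cdot h+Y$, where $s$ is a nondegenerate normal vector independent of the Gaussian process $Y$. Given $Y$, the map $s\mapsto q(h)$ is injective, with Jacobian

$$\det\mathrm{Cov}_q(h)\ge C^{-1}e^{-C(|s|+\|Y\|_\infty)}.$$

The conditional density of $q(h)$ is thus at most $Ce^{C\|Y\|_\infty}$, which has finite expectation. Hence eq.(26) holds for these models whenever the parameter set and the prior satisfy (A2) and (A4).

### 4.2 Proof of Theorem 2 (a) and (b)

Put $f_n(t)=\mathbb E[\Phi(tn;q_n)]$. This function is concave, and $\lambda_n=\beta f_n'(\beta)$. By eqs.(11), (19), and (22),

$$f_n(t)=\bar\Phi(tn)+o(1)\qquad\text{for every }t>0 .$$

Define $d_n(c)=\{\bar\Phi(c\beta n)-\bar\Phi(\beta n)\}/(c-1)$. Concavity gives

$$d_n(c')+o(1)\le\lambda_n\le d_n(c)+o(1)\qquad(0<c<1<c').\tag{27}$$

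By eq.(25), $\Phi(c\tau;q)-\Phi(\tau;q)\to\lambda(q)\log c$. Fatou's lemma gives $\liminf d_n(c')\ge\bar\lambda\log c'/(c'-1)$. Letting $c'\downarrow1$, we get $\liminf\lambda_n\ge\bar\lambda$.

If $M$ is integrable, dominated convergence gives $d_n(c)\to\bar\lambda\log c/(c-1)$ for $1/2\le c<1$. Letting $c\uparrow1$ proves (b).

In general, eqs.(12) and (25) give $\bar\Phi(\tau)/\log\tau\to\bar\lambda$. By concavity, $0\le\bar\Phi'(\tau)\le\bar\Phi(\tau)/\tau$. We may therefore replace a sum by an integral with error $O(1)$. For $c<1$,

$$\sum_{j=1}^n\frac{d_j(c)}j=\frac1{1-c}\int_{cn}^n\frac{\bar\Phi(\beta t)}{t}dt+O(1)=\Big(\frac{\bar\lambda\log c}{c-1}+o(1)\Big)\log n .$$

Letting $c\uparrow1$ in eq.(27), the logarithmic mean of $\lambda_j-\bar\lambda$ has upper limit at most zero. Its negative part tends to zero, as shown above. This proves (a). ∎

### 4.3 Proof of Theorem 2 (c)

Here "subanalytic" means globally subanalytic. We use three known facts.

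* **(S1)** Sets and functions defined from subanalytic ones by first-order formulas are subanalytic. A subanalytic subset of $\mathbb R$ is a finite union of points and intervals [18].
* **(S2)** If $A(y,\epsilon)$ is subanalytic, there are integers $e\ge1$ and $i_0$ such that, for each $y$, it equals a convergent series $\sum_{i\ge i_0}a_i(y)\epsilon^{i/e}$ for all sufficiently small $\epsilon>0$. This is a consequence of the preparation theorem [19]. The coefficients are subanalytic by (S1).
* **(S3)** The volume of the fibers of a bounded subanalytic family is a polynomial in finitely many subanalytic functions and logarithms of positive subanalytic functions [20].

Let $\mathcal Y\subset\mathbb R^D$ be a box containing all values of $q(h)$. For $y\in\mathcal Y$, put

$$K_y(\theta)=\max_{\theta'}\{b(\theta')+\eta(\theta')\cdot y\}-b(\theta)-\eta(\theta)\cdot y,\qquad v(y,\epsilon)=\int_{K_y\le\epsilon}\pi_1(\theta)d\theta .$$

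For $y=q(h)$ we have $K_y=K(\cdot\,;q)$. The function $v$ is within constant factors of $P(\epsilon)=\pi\{K_y\le\epsilon\}$. By (A2), $v(q(h),\epsilon)\ge C^{-1}\epsilon^\kappa$ for $\epsilon\le1$.

*Step 1. Approximation in a fixed finite-dimensional space.* The function $v$ is the volume of a subanalytic family in $\mathbb R^{d+1}$, so (S3) applies.

By (S2), each function under a logarithm has the form $a(y)\epsilon^{r(y)}\xi(y,\epsilon)$, where $a>0$ and $\xi\to1$ as $\epsilon\to0$. The exponent $r$ is subanalytic with values in a discrete set, so it takes finitely many values. The function $\log\xi$ is subanalytic where $1/2\le\xi\le2$. Hence there is a subanalytic $\delta:\mathcal Y\to(0,1]$ such that

$$v(y,\epsilon)=\sum_{j=1}^{J}c_j(y)\,(\log\epsilon)^{k_j}A_j(y,\epsilon)\qquad(0<\epsilon<\delta(y)).\tag{28}$$

Here the $k_j\ge0$ are integers, the $A_j$ are subanalytic, and each $c_j$ is a product of logarithms of subanalytic functions. Since $|\log a|\le a+1/a$, the sum $\sum_j|c_j|$ is bounded by a subanalytic function $c_*$.

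Truncate the series of each $A_j$ after the exponent $\kappa+2$, and call the resulting sum $v^\sharp$. By (S1), we can decrease $\delta$, keeping it positive and subanalytic, so that $\epsilon c_*(y)\le1$ and every truncation error is at most $\epsilon^{\kappa+2}$ for $\epsilon<\delta(y)$. After also requiring $\delta$ to be below a small constant, we obtain for $y=q(h)$

$$|v-v^\sharp|\le\epsilon^{\kappa+1}|\log\epsilon|^C\le v/2\qquad(0<\epsilon<\delta(y)).$$

All the functions $v^\sharp(y,\cdot)$ lie in one finite-dimensional, dilation-invariant space, spanned by functions $\epsilon^{i/e}(\log\epsilon)^k$.

*Step 2. A doubling inequality.* On this space $\sup_{[1/2,1]}|f|$ is a norm. By dilation invariance, $|f(2\epsilon)|\le C\sup_{[\epsilon/2,\epsilon]}|f|$ for all $\epsilon>0$. Since $v$ is nondecreasing in $\epsilon$,

$$v(y,2\epsilon)\le Cv(y,\epsilon)\qquad(y=q(h),\ 2\epsilon<\delta(y)).$$

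For $2\epsilon\ge\delta(y)$, we have $P(\epsilon)\ge C^{-1}\delta(y)^\kappa$. Combining the two cases,

$$P(t\epsilon)\le C\delta(y)^{-\kappa}\,t^CP(\epsilon)\qquad(t\ge1,\ \epsilon>0).$$

It follows that

$$e^{-\Phi(\tau;q)}=\int_0^\infty e^{-t}P(t/\tau)dt\le C\delta(y)^{-\kappa}P(1/\tau),\qquad e^{-\Phi(2\tau;q)}\ge e^{-2}P(1/\tau).$$

Therefore

$$M(q)\le C+\kappa\log\{1/\delta(q(h))\}.\tag{29}$$

*Step 3. Integrability.* The volume of $\{y\in\mathcal Y:\delta(y)\le t\}$ tends to zero with $t$. By (S3) and (S2), for small $t$ it is a polynomial in $\log t$ whose coefficients are Puiseux series. It is therefore $O(t^\alpha)$ for some $\alpha>0$.

Hence $\log(1/\delta)$ is Lebesgue integrable on $\mathcal Y$. Since $q(h)$ has a bounded density, eq.(29) shows that $M$ is $Q$-integrable. ∎

## 5 Discussion

### 5.1 Meaning of the Averaged Singular Fluctuation

Put $\nu(q)=\liminf_n(\beta/2)\mathbb E[V_n|q]$. This is the usual singular fluctuation whenever the theory of [3] applies. Eq.(10) and Fatou's lemma give

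$$\bar\nu\ge\int\nu(q)\,dQ .$$

The role of the walls can be displayed in the following special case. Let $\ell_\theta=b(\theta)+\eta(\theta)\cdot h$ and $q\propto q_*e^{s\cdot h}$, where $s$ has a compactly supported $C^1$ density $\rho$. Let $\eta_0(s)$ be the value of $\eta$ at the optimum. Eq.(6) becomes $2\bar\nu=-\int\nabla\rho\cdot\eta_0\,ds$.

Suppose that a neighborhood of the support of $\rho$ is divided into finitely many Lipschitz regions, and that $\eta_0$ is $C^1$ up to the boundary of each. The divergence theorem gives

$$2\bar\nu=\int\rho\,\operatorname{div}\eta_0\,ds+\int_{\text{walls}}\rho\,(\eta_0^+-\eta_0^-)\cdot\mathbf n\,dS,$$

where the unit normal $\mathbf n$ points to the $+$ side.

At a regular source with an interior optimum, implicit differentiation shows that $\operatorname{div}\eta_0=\mathrm{tr}(IJ^{-1})$. Here $I$ is the covariance of $\nabla_\theta\ell_\theta(X)$ and $J$ is the Hessian of $L$, both at the optimum. The first integral thus contains the classical bias correction. The second is the term that fixed-source theory misses. By eq.(10), the averaged functional variance in WAIC accounts for both.

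### 5.2 Discrete Data

Lemma 3 uses the continuity of the sample space, and eq.(8) can fail without it. Let $\mathcal X=\{-1,1\}$, and let $q(1)$ be uniform on $(0,1)$. This $Q$ has the score $B_q(\phi)=2q(\phi)-\phi(1)-\phi(-1)$. Take $p(x|\theta)=e^{\theta x}/(2\cosh\theta)$, with equal prior weights on $\theta=\pm c$.

The sum $S=\sum_iX_i$ is uniform on $\{-n,-n+2,\ldots,n\}$, and $F_n=n\log(2\cosh c)-\log\cosh(cS)$. Direct summation gives $\lambda_n=O(1/n)$ and, up to an exponentially small error,

$$\mathbb E[F_n]=n\bar L_0+\log2-\frac c2-\frac{b_n}{n+1},\qquad
b_n=\sum_{j\equiv n\ (\mathrm{mod}\ 2)}\log(1+e^{-2c|j|})-\frac c2\,1_{\{n\text{ even}\}} .$$

The constant term agrees with eq.(7), since $\bar\nu=c/2$. However, $\mathbb E[G_n]=\mathbb E[F_{n+1}]-\mathbb E[F_n]$ for $\beta=1$, so

$$n(\mathbb E[G_n]-\bar L_0)=(-1)^n(b_0-b_1)+o(1).$$

For large $c$ we have $b_0<0<b_1$. The wall then produces an oscillation at the leading order.

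### 5.3 Remaining Problems

For an analytic model without a finite-dimensional sufficient statistic, such as a normal mixture, Theorem 1 holds along all sample sizes. However, we have proved $\lambda_n\to\bar\lambda$ only in logarithmic mean, unless $M$ is integrable. Whether $M$ is always integrable under the measure of Example 1 is left open. Unbounded sample spaces are also not covered, because eq.(13) was used with a bounded log density.

## 6 Conclusion

We evaluated a model and a prior by averaging over a smoothly distributed unknown source on a compact convex sample space. No realizability, regularity, or relatively finite variance was required.

Under (A1)–(A3), the averaged losses are governed by $\lambda_n$ and by the explicit constant $\bar\nu$, which includes the effect of sources with several optimal densities. The constant $\bar\nu$ determines the average error of maximum likelihood, is accounted for by WAIC, and cancels in Bayesian prediction. For analytic models, what remains is the average real log canonical threshold, in the senses stated in Theorem 2.

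## References

[1] Watanabe, S. Mathematical theory of Bayesian statistics for unknown information source. arXiv:2206.05630, 2022.

[2] Watanabe, S. Algebraic geometry and statistical learning theory. Cambridge University Press, 2009.

[3] Watanabe, S. Asymptotic equivalence of Bayes cross validation and widely applicable information criterion in singular learning theory. Journal of Machine Learning Research, Vol.11, pp.3571–3594, 2010.

[4] Watanabe, S. Asymptotic learning curve and renormalizable condition in statistical learning theory. Journal of Physics: Conference Series, Vol.233, 2010.

[5] Nagayasu, S., Watanabe, S. Asymptotic behavior of free energy when optimal probability distribution is not unique. Neurocomputing, Vol.500, pp.528–536, 2022.

[6] Clarke, B. S., Barron, A. R. Jeffreys' prior is asymptotically least favorable under entropy risk. Journal of Statistical Planning and Inference, Vol.41, pp.37–60, 1994.

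[7] Haussler, D., Opper, M. Mutual information, metric entropy and cumulative relative entropy risk. Annals of Statistics, Vol.25, pp.2451–2492, 1997.

[8] Hansen, N. R., Sokol, A. Degrees of freedom for nonlinear least squares estimation. arXiv:1402.2997, 2014.

[9] Tibshirani, R. J. Degrees of freedom and model search. Statistica Sinica, Vol.25, pp.1265–1296, 2015.

[10] Mikkelsen, F. R., Hansen, N. R. Degrees of freedom for piecewise Lipschitz estimators. Annales de l'Institut Henri Poincaré, Probabilités et Statistiques, Vol.54, pp.819–841, 2018.

[11] Stein, C. M. Estimation of the mean of a multivariate normal distribution. Annals of Statistics, Vol.9, pp.1135–1151, 1981.

[12] Chung, K. L., Erdős, P. Probability limit theorems assuming only the first moment I. Memoirs of the American Mathematical Society, No.6, 1951.

[13] Stone, C. Ratio limit theorems for random walks on groups. Transactions of the American Mathematical Society, Vol.125, pp.86–100, 1966.

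[14] Bogachev, V. I. Differentiable measures and the Malliavin calculus. American Mathematical Society, 2010.

[15] Lenk, P. J. The logistic normal distribution for Bayesian, nonparametric, predictive densities. Journal of the American Statistical Association, Vol.83, pp.509–516, 1988.

[16] Drusvyatskiy, D., Ioffe, A. D., Lewis, A. S. Generic minimizing behavior in semi-algebraic optimization. SIAM Journal on Optimization, Vol.26, 2016. arXiv:1504.07694.

[17] Lin, S. Ideal-theoretic strategies for asymptotic approximation of marginal likelihood integrals. Journal of Algebraic Statistics, Vol.8, 2017. arXiv:1003.5338.

[18] van den Dries, L., Miller, C. Geometric categories and o-minimal structures. Duke Mathematical Journal, Vol.84, pp.497–540, 1996.

[19] Lion, J.-M., Rolin, J.-P. Théorème de préparation pour les fonctions logarithmico-exponentielles. Annales de l'Institut Fourier, Vol.47, pp.859–884, 1997.

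[20] Comte, G., Lion, J.-M., Rolin, J.-P. Nature log-analytique du volume des sous-analytiques. Illinois Journal of Mathematics, Vol.44, pp.884–888, 2000.
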